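# A Symmetric Proof of the Optimality Criterion for Computable Bayesian Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dębowski showed that, in an effectively identifiable model, the Bayesian measure is an optimal enumerable compressor of typical data exactly when the parameter is Martin-Löf random for the prior. We obtain both implications from a single inequality, applied twice with the data and the parameter exchanged. The inequality is Bayes' rule for a mixture of conditional measures. The proof needs no conditional complexity, chain rule, or martingale convergence theorem. It also shows that the sample size needed to learn the parameter need not be computable, and that the posterior need not converge.

## 1 Introduction

A statistician who compresses data with the mixture $Y=\int P_{\boldsymbol\theta}\,dQ(\boldsymbol\theta)$ may ask for which individual parameters no effective method does essentially better. Dębowski [1, Theorem 2] gave the answer for recursive models in which the sample size needed to learn a prefix of the parameter can be computed from that prefix. In such models, data drawn from $P_{\boldsymbol\theta}$ are almost surely $Y$-random if $\boldsymbol\theta$ is $Q$-random, and almost surely not $Y$-random otherwise.

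The two implications have been proved by different means. In [1], the *'if'* part is imported from the chain rule for impossibility levels of Vovk and V'yugin [2]. It also follows from Takahashi's theorem on sections of the set of random pairs [3], which has a short proof in [4, Theorem 2], or from the conservation of randomness under computable kernels, due to Levin and Gács [5,6]. The *'only if'* part is obtained in [1] by a separate construction, a conditional Shannon-Fano-Elias code whose decoder must compute the sample size.

Our observation is that one argument does both jobs. Along a random sequence in either coordinate, the conditional expectation of the randomness deficiency of the other coordinate stays bounded, because this expectation is the ratio of an enumerable semimeasure to the marginal measure. Conditioning on the parameter gives the *'if'* part. Conditioning on the data gives the *'only if'* part.

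The ingredients have precedents. Summing deficiencies over prefixes is Gács's formula for the universal test [7], cf. the ample excess lemma of Miller and Yu [8]. Averaging a test over the other coordinate is the idea behind [5,6] and behind the 'heavy intervals' of [4]. A single term of our mixture corresponds to the two-part code in [1, Eq. (14)]. What we add is the symmetric bound and the derivation of the whole dichotomy from it, under a weaker hypothesis.

Section 2 contains the complete proof. From algorithmic information theory, it borrows only the Kraft inequality and the coding theorem. Section 3 shows that the weaker hypothesis already makes a difference for coin tossing.

We keep the setting of [1]. The data alphabet $\mathbb X$ is finite or identified with $\mathbb N$, and the parameter alphabet is $\mathbb Y=\{0,\dots,D-1\}$ with $D\ge2$. Strings are written $x,\theta,w$, infinite sequences are written $\boldsymbol x,\boldsymbol\theta,\boldsymbol z$, and $z^n$ is the prefix of $\boldsymbol z$ of length $n\geq 0$. For a probability measure $R$ on sequences, $R(w)$ is the probability of beginning with $w$.

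A *model* $(P,Q)$ consists of a prior $Q$, concentrated on a measurable set $\Theta\subset\mathbb Y^{\mathbb N}$, and a probability kernel $(P_{\boldsymbol\theta})_{\boldsymbol\theta\in\Theta}$ on $\mathbb X^{\mathbb N}$. With $A(\theta)$ the set of parameters in $\Theta$ that begin with $\theta$, put

$$T(x,\theta):=\int_{A(\theta)}P_{\boldsymbol\theta}(x)\,dQ(\boldsymbol\theta),\qquad Y(x):=\int_\Theta P_{\boldsymbol\theta}(x)\,dQ(\boldsymbol\theta).\tag{1}$$

The likelihood of a parameter prefix and its posterior probability are

$$T(x|\theta):=\frac{T(x,\theta)}{Q(\theta)},\qquad T(\theta|x):=\frac{T(x,\theta)}{Y(x)},\tag{2}$$

each taken to be $0$ when its denominator vanishes.

**Definition 1.** *A sequence $\boldsymbol x$ detects a parameter $\boldsymbol\theta$ if*

$$\inf_m\,\sup_n\,T(\theta^m|x^n)>0.\tag{3}$$

*Remark:* The hypothesis of [1, Theorem 2] is that, for some recursive $\tau:\mathbb Y^*\to\mathbb N$,

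$$\lim_{m\to\infty}T\big(\theta^m\,\big|\,x^{\tau(\theta^m)}\big)=1\tag{4}$$

for every $\boldsymbol\theta\in\Theta$ and $P_{\boldsymbol\theta}$-almost all $\boldsymbol x$. The supremum in (3) is nonincreasing in $m$, so (4) forces it to equal $1$ for every $m$. Hence (4) implies (3).

## 2 One Bound for the Data and the Parameter

A real function of discrete arguments is *enumerable* if it can be effectively approximated from below, and *recursive* if it can be computed to any requested precision. We call a model *recursive* if $Q$ is recursive and some program, given $x$, $k$, and any $\boldsymbol\theta\in\Theta$ as an oracle, returns a rational within $1/k$ of $P_{\boldsymbol\theta}(x)$. Nothing is assumed about oracles outside $\Theta$. A *semimeasure* is a function $U\ge0$ on strings that is at most $1$ on the empty string and satisfies $\sum_aU(wa)\le U(w)$, where $a$ runs over single symbols. Its sum over any prefix-free set is at most $1$.

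Let $K$ be prefix complexity in base $D$. The function $D^{-K}$ is enumerable and has two textbook properties [9, Chapters 3 and 4]:

(i) *Kraft inequality:* $\sum_wD^{-K(w)}\le1$.

(ii) *Coding theorem:* if $f\ge0$ is enumerable and $\sum_wf(w)\le1$, then $f\le cD^{-K}$ for a constant $c$.

For a recursive measure $R$, the deficiency of a string and the set of Martin-Löf random sequences are

$$d_R(w):=\frac{D^{-K(w)}}{R(w)},\qquad \mathcal L_R:=\Big\{\boldsymbol z:\sup_nd_R(z^n)<\infty\Big\}.\tag{5}$$

(The infimum printed in [1, Eq. (5)] should be read as this supremum, in agreement with [1, Eq. (16)].) We put $d_R(w)=\infty$ if $R(w)=0$, and $\infty\cdot0=0$. In particular, all prefixes of a random sequence have positive probability.

We first record two standard facts, proving them to cover infinite alphabets and arbitrary $\Theta$. The first is one direction of the Levin-Schnorr characterization of randomness, cf. [9, Section 4.5]. It is the reason why $\boldsymbol z\in\mathcal L_R$ is read as '$R$ compresses $\boldsymbol z$ optimally'.

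**Lemma 1.** *If $R$ is a recursive measure, $U$ is an enumerable semimeasure, and $\boldsymbol z\in\mathcal L_R$, then $\sup_nU(z^n)/R(z^n)<\infty$.*

*Proof.* The sets $E_k:=\{w:U(w)>4^kR(w)\}$, $k\ge1$, are uniformly recursively enumerable. Summing over the minimal elements of $E_k$ shows that the sequences with a prefix in $E_k$ have $R$-measure at most $4^{-k}$. Mark $w$ if some prefix of $w$ enters $E_k$ within $|w|$ steps, and let $S_k$ consist of the minimal marked strings. Then $S_k$ is prefix-free, uniformly decidable, and covers the same sequences as $E_k$. Hence

$$f(w):=R(w)\sum_{k\geq1}2^k\mathbf 1_{\{w\in S_k\}}$$

is enumerable and has sum at most $1$. The coding theorem gives $d_R\ge2^k/c$ on $S_k$. So for large $k$, the sequence $\boldsymbol z$ has no prefix in $S_k$, and therefore none in $E_k$. $\square$

**Lemma 2.** *In a recursive model, $Y$ is recursive and both functions (2) are enumerable. Moreover, if $\boldsymbol\theta\in\Theta$ and $Q(\theta^m)>0$ for all $m$, then for each $x$,*

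$$\lim_{m\to\infty}T(x|\theta^m)=P_{\boldsymbol\theta}(x).\tag{6}$$

*Proof.* Suppose that the program for the kernel returns $q$ on input $(x,k)$ after reading only a prefix $s$ of the oracle. Then $|P_{\boldsymbol\theta'}(x)-q|\le1/k$ for all $\boldsymbol\theta'\in A(s)$. Thus $\boldsymbol\theta'\mapsto P_{\boldsymbol\theta'}(x)$ is continuous on $\Theta$, and averaging it over $A(\theta^m)$ gives (6).

Now list all such triples $(s,k,q)$, and let $g_j$ be the maximum of $0$ and the first $j$ functions $(q-1/k)\mathbf 1_{A(s)}$. On $\Theta$, the $g_j$ increase to $\boldsymbol\theta'\mapsto P_{\boldsymbol\theta'}(x)$. Their integrals over $A(\theta)$ are explicit finite rational combinations of values of $Q$. By monotone convergence, $T$ and $Y$ are enumerable. So is $1-Y(x)$, being the sum of $Y$ over the other strings of length $|x|$. Hence $Y$ is recursive. To enumerate a quotient in (2), output $0$ until its recursive denominator is seen to be positive, and then approximate the quotient from below. $\square$

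The following bound carries the whole argument.

**Theorem 1.** *In a recursive model,*

$$\boldsymbol x\in\mathcal L_Y\implies\sup_n\sum_{\theta\in\mathbb Y^*}d_Q(\theta)\,T(\theta|x^n)<\infty,\tag{7}$$

$$\boldsymbol\theta\in\mathcal L_Q\implies\sup_m\sum_{x\in\mathbb X^*}d_Y(x)\,T(x|\theta^m)<\infty.\tag{8}$$

*Proof.* By the Kraft inequality and Lemma 2, the mixture $U(x):=\sum_\theta D^{-K(\theta)}T(x|\theta)$ is an enumerable semimeasure. Bayes' rule gives

$$\frac{U(x^n)}{Y(x^n)}=\sum_{\theta:\,Q(\theta)>0}D^{-K(\theta)}\frac{T(x^n,\theta)}{Q(\theta)\,Y(x^n)}=\sum_\theta d_Q(\theta)\,T(\theta|x^n),$$

so (7) follows from Lemma 1. The same computation for the mixture $V(\theta):=\sum_xD^{-K(x)}T(\theta|x)$ and the ratio $V(\theta^m)/Q(\theta^m)$ gives (8). $\square$

By the remark after Definition 1, the next statement contains [1, Theorem 2].

**Theorem 2.** *Let $(P,Q)$ be a recursive model and let $\boldsymbol\theta\in\Theta$.*

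*(i) If $\boldsymbol\theta\in\mathcal L_Q$, then $P_{\boldsymbol\theta}(\mathcal L_Y)=1$.*

*(ii) If $\boldsymbol\theta\notin\mathcal L_Q$, then no $\boldsymbol x\in\mathcal L_Y$ detects $\boldsymbol\theta$. In particular, $P_{\boldsymbol\theta}(\mathcal L_Y)=0$ if $P_{\boldsymbol\theta}$-almost all $\boldsymbol x$ detect $\boldsymbol\theta$.*

*Proof.* (i) Let $m\to\infty$ in (8). By (6) and Fatou's lemma,

$$\int\sum_nd_Y(x^n)\,dP_{\boldsymbol\theta}(\boldsymbol x)=\sum_xd_Y(x)P_{\boldsymbol\theta}(x)\le\liminf_{m\to\infty}\sum_xd_Y(x)\,T(x|\theta^m)<\infty.$$

(If $Y(x)=0$, then $T(x|\theta^m)=0$ for all $m$, so such terms vanish on both sides.) Hence the integrand is finite for $P_{\boldsymbol\theta}$-almost all $\boldsymbol x$, and each such $\boldsymbol x$ lies in $\mathcal L_Y$.

(ii) Suppose that $\boldsymbol x\in\mathcal L_Y$ detects $\boldsymbol\theta$, and let $\delta>0$ be the infimum in (3). Keeping a single term of (7) gives a constant $C$ such that

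$$d_Q(\theta^m)\,T(\theta^m|x^n)\le C\quad\text{for all }m,n.$$

Taking the supremum over $n$ yields $d_Q(\theta^m)\le C/\delta$ for all $m$. Thus $\boldsymbol\theta\in\mathcal L_Q$. $\square$

The proof explains why $\tau$ can be dropped. A prefix code for $x^n$ has to convey $n$, and a recursive $\tau$ makes this free of charge in [1]. The semimeasure $U$ competes with $Y$ at all lengths at once, so no length has to be described.

## 3 The Case of Coin Tossing

This section is not needed for the proof. It shows that Theorem 2 is strictly more general than [1, Theorem 2].

*Example 1 (Bernoulli trials with the uniform prior).* Let $\mathbb X=\mathbb Y=\{0,1\}$, $\Theta=\mathbb Y^{\mathbb N}$, and $Q(\theta)=2^{-|\theta|}$. Under $P_{\boldsymbol\theta}$, let the symbols be independent and equal to $1$ with probability $p=\sum_i\theta_i2^{-i}$. This model is recursive.

**Proposition 1.** *In Example 1, every $\boldsymbol\theta$ is detected by $P_{\boldsymbol\theta}$-almost all $\boldsymbol x$. However, for $\boldsymbol\theta=1000\ldots$ and any function $\tau$, condition (4) fails with probability at least $1/2$.*

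*Proof.* Let $s_n$ be the number of ones in $x^n$, $n\geq1$. The posterior of the success probability is a beta distribution with mean $\hat p_n=(s_n+1)/(n+2)$ and variance at most $1/(4n)$. By Chebyshev's inequality, it gives mass at least $3/4$ to

$$J_n:=[0,1]\cap\big[\hat p_n-n^{-1/2},\,\hat p_n+n^{-1/2}\big].$$

Almost surely, both endpoints of $J_n$ tend to $p$. If $0<p<1$, the law of the iterated logarithm also places $J_n$ entirely to the left of $p$ infinitely often, and entirely to the right infinitely often. The prefix $\theta^m$ corresponds to a closed dyadic interval of positive length that contains $p$. Whether $p$ is an interior point or an endpoint, this interval therefore contains some $J_n$. So almost surely $\sup_nT(\theta^m|x^n)\ge3/4$ for all $m$.

For $\boldsymbol\theta=1000\ldots$, the coin is fair. Flipping all bits of $x^n$ turns $T(\theta^1|x^n)$ into $1-T(\theta^1|x^n)$, and $T(\theta^m|x^n)\le T(\theta^1|x^n)$ for $m\geq 1$. Hence each event $\{T(\theta^m|x^{\tau(\theta^m)})\le1/2\}$, $m\ge1$, has probability at least $1/2$. By the reverse Fatou lemma, infinitely many of them occur with probability at least $1/2$. $\square$

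Theorem 2 thus gives the dichotomy for every parameter of this model, although the model does not satisfy (4).
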